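\documentclass[letterpaper,10pt,conference]{ieeeconf}
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{cite}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\CVaR}{\mathrm{CVaR}}
\newcommand{\VaR}{\mathrm{VaR}}

\begin{document}

\title{Optimal Learning of Nash Equilibria in Risk-Averse Games\\ from Payoffs Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how fast risk-averse agents can learn a Nash equilibrium when each of them sees only its own realized cost.
Each agent minimizes the conditional value at risk (CVaR) of a cost that is $\beta$-H\"older smooth for every outcome of the uncertainty, and the resulting game is strongly monotone.
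The distribution of the uncertainty is arbitrary, so the CVaR objectives may be nondifferentiable on a dense set.
We give a decentralized algorithm whose last iterate nevertheless has mean squared error $\mathcal{O}((\alpha T)^{-(\beta-1)/\beta})$ after $T$ rounds, where $\alpha$ is the smallest risk level, and we prove a matching lower bound for every $\beta\ge3/2$.
For $\beta\ge2$, this is the classical optimal rate of a single risk-neutral agent with a smooth objective and $\alpha T$ samples.
When the algorithm is run with $\beta=2$, the actions actually played converge at the rate $(\alpha T)^{-1/2}$, which is optimal even for quadratic costs.
The main tool is a CVaR gradient estimator that splits the tail of the cost by distance from the value at risk (VaR) and probes each part with its own exploration radius.
\end{abstract}

\section{Introduction}

In many markets and networks, an agent knows neither its cost function nor the actions of its competitors. It chooses an action and observes the resulting cost.
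For risk-neutral agents with smooth costs, learning from this feedback is well understood.
In strongly monotone games, the mean squared distance to the Nash equilibrium after $T$ rounds was bounded by $T^{-1/3}$ in \cite{bravo}, and later by $T^{-1/2}$, up to logarithms \cite{ba,drus,tat}.
A single agent whose objective has smoothness $\beta\ge2$ can locate its minimizer at the rate $T^{-(\beta-1)/\beta}$, and no faster \cite{pt,shamir,akhavan}.

Agents that must guard against rare large losses often minimize the conditional value at risk (CVaR) \cite{ru}, and then these results no longer apply.
One reason is that a payoff is not an unbiased estimate of the CVaR.
A more serious one is that taking the CVaR destroys smoothness.
Even if the cost is quadratic for every outcome of the uncertainty, its CVaR can be as rough as an arbitrary convex Lipschitz function.
It is therefore unclear whether risk-averse agents can learn as fast as risk-neutral ones.

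In this paper, we show that they can.
Suppose that the sample costs have smoothness $\beta>1$ and the risk levels are at least $\alpha$.
We construct a decentralized algorithm that uses one payoff per agent per round, plays only feasible actions, and has last-iterate mean squared error $\mathcal{O}((\alpha T)^{-(\beta-1)/\beta})$ in every strongly monotone CVaR game.
The bound has no logarithmic factor and is uniform over all distributions of the uncertainty.
A matching lower bound for $\beta\ge3/2$ shows that the dependence on both $T$ and $\alpha$ is optimal.

The idea is as follows.
The roughness of the CVaR comes from the corner of the hinge $[y-\nu]_+$, where $\nu$ is the value at risk (VaR).
An agent does not know where the kinks of its objective lie in the action space, but it can locate this corner on the cost axis.
We split the hinge into pieces whose heights shrink together with the scales on which they are smooth.
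A piece that needs a very small finite-difference step then also produces very little noise, and the two effects cancel.

The closest work is that of Wang, Shen, Zavlanos and Johansson \cite{source}, which is our starting point.
For a class of strongly monotone CVaR games, it gives a time-averaged bound of order $T^{-1/2}(\alpha^{-2}+\alpha^{-1}\sqrt{\ln T})$.
It needs only bounded sample gradients, but its agents know their cost functions and observe the uncertainty and all actions, and the costs must have densities bounded above and below.
Payoff feedback in CVaR games is studied in \cite{wang22,momentum}, which bound the regret and not the distance to equilibrium.
Monotonicity conditions for risk-sensitive preference games are given in \cite{horwitz}.
For one agent with payoff feedback, \cite{cardoso} obtains average pseudo-regret $\tilde{\mathcal{O}}(\alpha^{-2}T^{-1/2})$ by an ellipsoid method, \cite{hu} treats differentiable CVaR objectives, and \cite{varying} allows changing risk levels.
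We know of no earlier distribution-free rate faster than $T^{-1/2}$ from payoffs, even for one agent.

Several of our ingredients are known.
They are the CVaR gradient formula \cite{hong,source}, smoothing over a ball \cite{fkm}, higher-order gradient estimation \cite{pt,akhavan}, and randomized multilevel debiasing \cite{rhee}, which \cite{levy} applies to CVaR with gradient feedback.
The splitting of the hinge is a partition of unity in the manner of Whitney \cite{whitney}.
Several radii are also used in \cite{zhang}, to cancel the bias of one smooth objective.
The new step here is to give different radii to different parts of the cost distribution.

Section~\ref{sec:prelim} recalls the definitions that we need.
Section~\ref{sec:problem} states the problem and regularizes the game.
Section~\ref{sec:alg} presents the algorithm and the upper and lower bounds.
Section~\ref{sec:cournot} applies them to Cournot competition, and Section~\ref{sec:conclusion} concludes.

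\section{Preliminaries}\label{sec:prelim}

\subsection{Convex Games}
Agent $i=1,\ldots,N$ chooses $x_i$ in a compact convex set $\X_i\subset\mathbb{R}^d$.
Its loss $C_i(x_i,x_{-i})$ is continuous on $\X=\prod_i\X_i$ and convex in $x_i$.
Such a game has a Nash equilibrium $x^*$ \cite{rosen}.
Let $\partial C(x)$ be the set of vectors $p=(p_1,\ldots,p_N)$ such that
\begin{align*}
C_i(y_i,x_{-i})\ge C_i(x)+\langle p_i,y_i-x_i\rangle
\end{align*}
for all $i$ and $y_i\in\X_i$.
The game is $m$-strongly monotone, with $m>0$, if
\begin{align*}
\langle p-p',x-x'\rangle\ge m\|x-x'\|^2
\end{align*}
whenever $p\in\partial C(x)$ and $p'\in\partial C(x')$.
For differentiable losses this is the usual definition, since $p$ then differs from $(\nabla_iC_i(x))_i$ by an outward normal to $\X$.
A point $x$ is an equilibrium exactly when $0\in\partial C(x)$.
Hence, in a strongly monotone game, $x^*$ is unique and
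\begin{align}\label{eq:stable}
\langle p,x-x^*\rangle\ge m\|x-x^*\|^2,\qquad p\in\partial C(x).
\end{align}
We write $\nabla$ for the gradient in $x$, $\nabla_i$ for the gradient in $x_i$, and $\|\cdot\|$ for the Euclidean norm and the induced operator norms.

\subsection{CVaR and VaR}
For an integrable random variable $Z$, let $\VaR_r[Z]$ be its $1-r$ quantile.
For $\alpha\in(0,1]$,
\begin{align}\label{eq:cvar}
\CVaR_\alpha[Z]&=\frac1\alpha\int_0^\alpha\VaR_r[Z]\,dr\nonumber\\
&=\inf_{\nu\in\mathbb{R}}\Big\{\nu+\frac1\alpha\E[Z-\nu]_+\Big\}.
\end{align}
Both formulas remain valid when $Z$ has atoms.
The CVaR is monotone, subadditive, positively homogeneous and translation equivariant \cite{ru,shapiro}.

\section{Risk-Averse Games with Payoff Feedback}\label{sec:problem}
In this section, we state the learning problem and show by an example that the losses need not be smooth. We then introduce a regularization that nearly preserves \eqref{eq:stable}.

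\subsection{Problem Formulation}
Agent $i$ has a stochastic cost $J_i(x,\xi_i)$, measurable in $\xi_i$, and a risk level $\alpha_i\in[\alpha,1]$, where $\alpha>0$.
Its loss is
\begin{align}\label{eq:game}
C_i(x)=\CVaR_{\alpha_i}[J_i(x,\xi_i)].
\end{align}
In round $t$, the agents play $\hat x_t\in\X$ and a fresh independent copy $\xi^t$ of $(\xi_1,\ldots,\xi_N)$ is drawn.
Agent $i$ observes the number $J_i(\hat x_t,\xi_i^t)$ and nothing else.
In particular, it never evaluates two actions under the same outcome.

We choose coordinates so that $\X$ has diameter at most $1$ and each $\X_i$ contains the ball of radius $R>0$ about the origin.
Fix $\beta>1$ and let $\beta_0$ be the largest integer strictly below $\beta$.

\begin{assumption}\label{as:smooth}
For every $i$ and $\xi_i$, the function $J=J_i(\cdot,\xi_i)$ is $\beta_0$ times continuously differentiable near $\X$. For all $x,x'\in\X$,
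\begin{align*}
&\|\nabla^jJ(x)\|\le1,\qquad 0\le j\le\beta_0,\\
&\|\nabla^{\beta_0}J(x)-\nabla^{\beta_0}J(x')\|\le\|x-x'\|^{\beta-\beta_0}.
\end{align*}
\end{assumption}

\begin{assumption}\label{as:mono}
Each $C_i$ is convex in $x_i$, and the game \eqref{eq:game} is $m$-strongly monotone.
\end{assumption}

The constant $1$ in Assumption~\ref{as:smooth} only fixes the unit of cost, and $\beta=2$ corresponds to Lipschitz gradients.
By the properties of the CVaR, each $C_i$ is $1$-Lipschitz.
Assumption~\ref{as:mono} holds, for instance, for the separable costs of \cite[Lemma~1]{source}, but we do not require separability.
Nothing is assumed about the law of $\xi_i$.

The agents know $\alpha$, $\beta$, $m$ and $R$.
Below, $c$ denotes a positive constant that depends only on $\beta$ and may change from line to line.
We also set
\begin{align*}
G=\frac{d\sqrt N}{R},\qquad A=1+\frac{G^2}{m^2}.
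\end{align*}

\subsection{Smoothness and Monotonicity Analysis}

\noindent\textbf{Example.}
Take one agent with $\alpha=1/2$, an interval $\X$, and the cost $J=x^2/2+\varsigma(x-Z)$, up to scaling.
Here $Z$ takes values in $\X$ and $\varsigma$ is an independent fair sign.
By symmetry,
\begin{align*}
C(x)=x^2/2+\E|x-Z|.
\end{align*}
Up to an additive constant, which can be put into $J$, every convex $1$-Lipschitz function on $\X$ has the form $\E|x-Z|$.
If $Z$ has an atom at every rational point of $\X$, the kinks of $C$ are dense.
A learner that observed $C(x)$ in additive Gaussian noise would face a general strongly convex problem, for which the rate $T^{-1/2}$ cannot be improved \cite{pt,shamir}.
A faster method must use the payoffs themselves, and not just noisy values of $C$.

\smallskip
We regularize the game in two steps. Both perturbations will be much smaller than the target accuracy, so they provide no useful smoothness.

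First, each agent breaks ties by adding a private random number to the cost that it records.
For $\tau\in(0,1]$ and an independent exponential variable $\zeta$ of mean one, let
\begin{align*}
Y_i(x)=J_i(x,\xi_i)+\tau\zeta,\quad C_i^\tau(x)=\CVaR_{\alpha_i}[Y_i(x)].
\end{align*}
The function $C_i^\tau$ is $1$-Lipschitz. Since $\CVaR_{\alpha_i}[\zeta]=\ln(e/\alpha_i)$,
\begin{align}\label{eq:close}
0\le C_i^\tau-C_i\le\tau\ln(e/\alpha).
\end{align}
When the agent $i$ and a point $z\in\X$ are fixed, we write $Y=Y_i(z)$ and $U(y)=\Prob\{Y>y\}$.
Conditioning on $\xi_i$ shows that $Y$ has a density, with
\begin{align}\label{eq:hazard}
-U'(y)\le U(y)/\tau\quad\text{for almost every }y.
\end{align}
Let $a\ge-1$. Given $\xi_i$ and the event $Y>a$, the excess $Y-a$ has the law of $[J_i(z,\xi_i)-a]_++\tau\zeta$, which is at most $2+\zeta$. Thus
\begin{align}\label{eq:excess}
\E[Y-a]_+^2\le10\,U(a).
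\end{align}
Finally, $U$ is continuous and $U(-1)=1$, so there is a number $\nu^*$ with $U(\nu^*)=\alpha_i$.
The gradient formula of \cite{hong,source} now takes the following form.

\begin{lemma}\label{lem:grad}
Under Assumption~\ref{as:smooth}, $C_i^\tau$ is differentiable at every interior point $z$ of $\X$, and
\begin{align*}
\nabla C_i^\tau(z)=\frac1{\alpha_i}\E\big[\one\{Y>\nu^*\}\nabla J_i(z,\xi_i)\big].
\end{align*}
\end{lemma}
\begin{proof}
The event $\mathcal{E}=\{Y_i(z)>\nu^*\}$ has probability $\alpha_i$.
Use $[y-\nu]_+\ge(y-\nu)\one_{\mathcal{E}}$ in \eqref{eq:cvar} for a lower bound, and the choice $\nu=\nu^*$ for an upper bound. This gives
\begin{align*}
\frac{\E[Y_i(x)\one_{\mathcal{E}}]}{\alpha_i}\le C_i^\tau(x)\le\nu^*+\frac{\E[Y_i(x)-\nu^*]_+}{\alpha_i}.
\end{align*}
The two bounds agree at $x=z$.
Since $\Prob\{Y=\nu^*\}=0$, dominated convergence shows that both are differentiable at $z$ with the stated gradient.
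\end{proof}

The losses $C_i^\tau$ are uniformly close to $C_i$, but this does not control their gradients or make the new game monotone.
Our second step deals with this by moving the action slightly at random.

\begin{lemma}\label{lem:mono}
Suppose that Assumptions~\ref{as:smooth} and~\ref{as:mono} hold. Let $x\in\X$, $\delta\in(0,1]$ and $z=(1-\delta)x+\delta Rw$, where $w_1,\ldots,w_N$ are independent and uniform in the unit ball of $\mathbb{R}^d$.
Then $\bar g=(\E\nabla_iC_i^\tau(z))_i$ satisfies
\begin{align*}
\langle\bar g,x-x^*\rangle\ge{}&m\|x-x^*\|^2-(2m+\sqrt N)\delta\\
&-\frac{G\tau\ln(e/\alpha)}{\delta}\|x-x^*\|.
\end{align*}
\end{lemma}
\begin{proof}
Almost surely, $z$ is an interior point of $\X$ and $\|z-x\|\le\delta$.
By Rademacher's theorem, $p(z)=(\nabla_iC_i(z))_i$ exists almost surely. It belongs to $\partial C(z)$ and has norm at most $\sqrt N$.
By \eqref{eq:stable} and the bound on the diameter,
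\begin{align*}
\langle p(z),x-x^*\rangle&\ge m\|z-x^*\|^2-\sqrt N\delta\\
&\ge m\|x-x^*\|^2-(2m+\sqrt N)\delta.
\end{align*}
Given $z_{-i}$, the point $z_i$ is uniform in a ball of radius $\delta R$.
The divergence theorem for the Lipschitz function $C_i^\tau-C_i$, together with \eqref{eq:close}, gives
\begin{align*}
\|\E\nabla_i(C_i^\tau-C_i)(z)\|\le\frac{d}{\delta R}\,\tau\ln(e/\alpha).
\end{align*}
Hence $\|\bar g-\E p(z)\|\le G\tau\ln(e/\alpha)/\delta$, and the claim follows.
\end{proof}

\section{A Payoff-Based Risk-Averse Learning Algorithm}\label{sec:alg}
In this section, we estimate the expectation in Lemma~\ref{lem:grad} without access to $\nabla J_i$, and use the estimate in projected gradient play.

\subsection{Algorithm Description}
Set $M=\lceil2\beta\rceil$ and $K=\lceil32\beta\rceil$.
By Lagrange interpolation, there are numbers $\lambda_0,\ldots,\lambda_M$ such that
\begin{align}\label{eq:stencil}
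\sum_{j=0}^M\lambda_jP(j/M)=P'(0)
\end{align}
for every polynomial $P$ of degree at most $M$.
Fix a nondecreasing $C^\infty$ function $\chi$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty]$.

A \emph{window} is an interval $(a,b)$ of cost values, with $-1\le a\le b\le\infty$ and $a$ finite.
Given a window and a ratio $q\in(0,1]$, put $\psi_{-1}=0$ and, for $0\le k\le K$,
\begin{align}
\psi_k(y)&=\chi\Big(\frac{y-a}{q^{k+1}}\Big)\chi\Big(\frac{b-y}{q^{k+1}}\Big),\nonumber\\
\varphi_k(y)&=\int_{-\infty}^y\big(\psi_k(r)-\psi_{k-1}(r)\big)\,dr.\label{eq:pieces}
\end{align}
For $b=\infty$, the sum of the $\varphi_k$ approximates the hinge $[y-a]_+$.

Let $z$ and $z+v$ belong to $\X$.
A \emph{sweep} consists of $(K+1)(M+1)$ rounds, in which the agents play the points
\begin{align*}
z+\frac jM\,q^{k+2}v,\qquad0\le k\le K,\quad0\le j\le M.
\end{align*}
These points are feasible by convexity.
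Agent $i$ adds a fresh term $\tau\zeta$ to each observed cost, calls the results $Y_{kj}$, and outputs
\begin{align}\label{eq:sweep}
Q=\sum_{k=0}^K\frac1{q^{k+2}}\sum_{j=0}^M\lambda_j\varphi_k(Y_{kj}).
\end{align}
Piece $k$ has size about $q^k$, is smooth on the scale $q^{k+1}$, and is probed at radius $q^{k+2}$.
Neither ratio between these lengths depends on $k$, so the fine pieces are no harder to differentiate than the coarse one.
The points played do not depend on the window. All agents can therefore use the same sweep, each with its own window.

The algorithm runs in episodes $s=1,2,\ldots$, with parameters
\begin{align}\label{eq:param}
&h=s^{-\frac1{2\beta-2}},\quad\delta=\frac1s,\quad\tau=h^{7\beta},\quad\eta_s=\frac2{ms},\nonumber\\
&n_\ell=2^\ell\Big\lceil\frac1{\alpha h^2}\Big\rceil,\quad q_0=h^{\frac12},\quad q_1=h^{\frac{\beta-1}{2\beta}}.
\end{align}
Let $\Lambda=0$ if $\beta\le2$, and $\Lambda=1+\lfloor\log_2(sh^2)\rfloor$ if $\beta>2$.
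In both cases $n_\Lambda\ge s/\alpha$.

For $\beta>2$, the $n_0$ samples of a typical episode do not determine the VaR accurately enough, so some episodes include a correction.
Episode $s$ has an independent random level $L_s$. It equals $\ell\in\{1,\ldots,\Lambda\}$ with probability $\pi_\ell=2^{-\ell}/\Lambda$, and equals $0$ otherwise.
The levels are common to all agents. They do not depend on the game and can be published before play begins.
For $\beta\le2$ they are all zero, and a common clock is enough.

The \emph{VaR estimate} of agent $i$ from $n$ recorded values is the $\lceil\alpha_in\rceil$-th largest of them.
Algorithm~\ref{alg:main} gives the full method, where $\mathcal{P}_{\X_i}$ is the Euclidean projection.

\begin{algorithm}[t]
\caption{Payoff-based risk-averse learning (agent $i$)}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $x_{i,1}\in\X_i$, risk level $\alpha_i$, constants $\alpha,\beta,m,R$.
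\FOR{episode $s=1,2,\ldots$}
\STATE Set the parameters by \eqref{eq:param}. Add a fresh $\tau\zeta$ to every cost observed in this episode.
\STATE Draw $w_i$ uniformly from the unit ball and $u_i$ uniformly from the unit sphere, independently.
\STATE Set $z_i=(1-\delta)x_{i,s}+\delta Rw_i$ and $v_i=Ru_i-z_i$.
\STATE Play $z_i$ for $n_0$ rounds and form the VaR estimate $\nu_0$.
\STATE Run $n_0$ sweeps with ratio $q_0$ and window $(\nu_0,\infty)$. Let $Q_0$ be the average output, and set $\Delta_i=Q_0/\alpha_i$.
\IF{$L_s=\ell\ge1$}
\STATE Play $z_i$ for $n_\ell$ new rounds. Form the VaR estimates $\nu_\ell$ from all of them and $\nu_\ell'$ from the first half.
\STATE Run $n_\ell$ sweeps with ratio $q_1$ and the window between $\nu_\ell$ and $\nu_\ell'$. Let $Q_\ell$ be the average output times $\mathrm{sgn}(\nu_\ell'-\nu_\ell)$.
\STATE Add $Q_\ell/(\alpha_i\pi_\ell)$ to $\Delta_i$.
\ENDIF
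\STATE Set $g_{i,s}=(d/R)\Delta_iu_i$.
\STATE Update $x_{i,s+1}=\mathcal{P}_{\X_i}(x_{i,s}-\eta_sg_{i,s})$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Convergence Analysis}
Fix an agent $i$ and points $z,z+v\in\X$, so that $\|v\|\le1$.
Define
\begin{align*}
\Phi(\nu)=\E\big[\one\{Y>\nu\}\langle\nabla J_i(z,\xi_i),v\rangle\big],
\end{align*}
with $\Phi(\infty)=U(\infty)=0$.
For interior $z$, Lemma~\ref{lem:grad} says that $\Phi(\nu^*)=\alpha_i\langle\nabla C_i^\tau(z),v\rangle$.
Moreover,
\begin{align}\label{eq:rank}
|\Phi(\nu)-\Phi(\nu')|\le|U(\nu)-U(\nu')|.
\end{align}
A VaR estimate thus needs to be accurate only in probability mass, and this requires no lower bound on the density.

\begin{lemma}\label{lem:var}
Let $\nu$ be the VaR estimate from $n\ge1/\alpha_i$ independent copies of $Y$. Then
\begin{align*}
\E\big(U(\nu)-\alpha_i\big)^2\le3\alpha_i/n.
\end{align*}
\end{lemma}
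\begin{proof}
Let $k=\lceil\alpha_in\rceil$.
Since $U$ is continuous, $U(\nu)$ is the $k$-th smallest of $n$ independent uniform variables on $[0,1]$.
Its mean $k/(n+1)$ is within $1/n$ of $\alpha_i$.
Its variance is $k(n+1-k)/((n+1)^2(n+2))\le k/n^2$.
The mean squared error is therefore at most $(k+1)/n^2\le3\alpha_i/n$.
\end{proof}

The next lemma is the central step.
It shows that a sweep has the bias and variance of a finite difference of radius $q^2$ on a $\beta$-smooth function, up to one extra term.
The roughness $1/\tau$ appears only in that term, where it is multiplied by $q^{K+1}$.

\begin{lemma}\label{lem:sweep}
Suppose that Assumption~\ref{as:smooth} holds, and let $\mu=U(a)-U(b)$ be the mass of the window.
The output \eqref{eq:sweep} satisfies
\begin{align}
|\E Q-\Phi(a)+\Phi(b)|&\le c\mu q^{2\beta-2}+4U(a)\frac{q^{K+1}}\tau,\label{eq:bias}\\
|\E Q|&\le c\mu,\label{eq:mean}\\
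\mathrm{Var}(Q)&\le c\,U(a)\,q^{-4}.\label{eq:variance}
\end{align}
\end{lemma}
\begin{proof}
We have $0\le\psi_{k-1}\le\psi_k\le\one_{(a,b)}$.
The function $\psi_k$ vanishes outside $(a+q^{k+1},b-q^{k+1})$ and equals $1$ on $[a+2q^{k+1},b-2q^{k+1}]$.
The pieces \eqref{eq:pieces} therefore have the following properties.
\begin{itemize}
\item[(a)] $\varphi_k$ is $1$-Lipschitz, is zero for $y\le a+q^{k+1}$, and is constant for $y\ge b-q^{k+1}$.
\item[(b)] $|\varphi_k^{(j)}|\le c\,q^{-(k+1)(j-1)}$ for $1\le j\le M+1$.
\item[(c)] $0\le\varphi_k\le4q^k$ for $k\ge1$, and $0\le\varphi_0(y)\le[y-a-q]_+$.
\end{itemize}

For one outcome $(\xi_i,\zeta)$, let $f(r)=J_i(z+rv,\xi_i)+\tau\zeta$ on $[0,1]$.
This function is $1$-Lipschitz and $f(0)=Y$.
Put $r_k=q^{k+2}$ and, for any function $g$,
\begin{align*}
\mathcal{D}_kg=\frac1{r_k}\sum_{j=0}^M\lambda_j\,g(jr_k/M).
\end{align*}
The rounds of a sweep use independent outcomes, but each $Y_{kj}$ has the law of $f(jr_k/M)$.
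By linearity of expectation, $\E Q=\sum_k\E\,\mathcal{D}_k(\varphi_k\circ f)$.
We claim that, for every outcome,
\begin{align}\label{eq:path}
&|\mathcal{D}_k(\varphi_k\circ f)-\varphi_k'(Y)f'(0)|\nonumber\\
&\qquad\le c\,q^{2\beta-2}\,\one\{a<Y<b\}.
\end{align}

Suppose first that $Y\notin(a,b)$.
On $[0,r_k]$ we have $|f-Y|\le r_k\le q^{k+1}$, so $\varphi_k\circ f$ is constant there by (a).
Both terms on the left of \eqref{eq:path} are then zero.

Otherwise, let $P$ be the Taylor polynomial of $f$ at $0$ of degree $\beta_0$.
Assumption~\ref{as:smooth} gives $|f(r)-P(r)|\le r^\beta$. By (a),
\begin{align*}
|\mathcal{D}_k(\varphi_k\circ f)-\mathcal{D}_k(\varphi_k\circ P)|\le c\,r_k^{\beta-1}\le c\,q^{2\beta-2}.
\end{align*}
All derivatives of $P$ of positive order are bounded by $c$ on $[0,1]$.
By (b) and the chain rule, the derivative of $\varphi_k\circ P$ of order $M+1$ is bounded there by $c\,q^{-(k+1)M}$.
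Taylor's theorem and \eqref{eq:stencil} give
\begin{align*}
|\mathcal{D}_k(\varphi_k\circ P)-(\varphi_k\circ P)'(0)|\le\frac{c\,r_k^M}{q^{(k+1)M}}=c\,q^M.
\end{align*}
Since $M\ge2\beta-2$ and $(\varphi_k\circ P)'(0)=\varphi_k'(Y)f'(0)$, this proves \eqref{eq:path}.

Now sum \eqref{eq:path} over $k$ and use $\sum_k\varphi_k'=\psi_K$. We obtain
\begin{align*}
\big|\E Q-\E[\psi_K(Y)f'(0)]\big|\le c\mu q^{2\beta-2},
\end{align*}
which implies \eqref{eq:mean}.
The functions $\psi_K$ and $\one_{(a,b)}$ differ only on a subset of $(a,b)$ of length at most $4q^{K+1}$.
By \eqref{eq:hazard}, the density of $Y$ on this set is at most $U(a)/\tau$. This gives \eqref{eq:bias}.

For the variance, let $0\le r\le r_k$.
If $k\ge1$, then (a) and (c) give $\varphi_k(f(r))\le4q^k\one\{Y>a\}$.
If $k=0$, then (c) gives $\varphi_0(f(r))\le[Y-a]_+$.
With \eqref{eq:excess}, it follows that $\E\varphi_k(Y_{kj})^2\le16q^{2k}U(a)$ for all $k$ and $j$.
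The $Y_{kj}$ are independent, so
\begin{align*}
\mathrm{Var}(Q)\le\sum_{k,j}\frac{16\lambda_j^2q^{2k}U(a)}{q^{2k+4}}\le c\,U(a)\,q^{-4}.
\end{align*}
This proves \eqref{eq:variance}.
\end{proof}

Lemmas~\ref{lem:var} and~\ref{lem:sweep} show that an episode produces a nearly unbiased gradient with bounded second moment.
Let $\mathcal{F}_s$ be the $\sigma$-field generated by all random variables of episodes $1,\ldots,s-1$. It does not include $L_s$ or later levels.

\begin{lemma}\label{lem:oracle}
Under Assumption~\ref{as:smooth}, the vector $g_s=(g_{i,s})_i$ satisfies
\begin{align*}
\big\|\E[g_s\mid\mathcal{F}_s,z]-(\nabla_iC_i^\tau(z))_i\big\|&\le cGs^{-1/2},\\
\E\big[\|g_s\|^2\mid\mathcal{F}_s,z\big]&\le cG^2.
\end{align*}
\end{lemma}
\begin{proof}
The proof is given in Appendix~\ref{app:oracle}.
\end{proof}

Let $s(T)$ be the episode that contains round $T$.
In the main result, $T$ counts every single play of the game.

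\begin{theorem}\label{thm:upper}
Suppose that Assumptions~\ref{as:smooth} and~\ref{as:mono} hold with $\beta>1$.
For every $T\ge\alpha^{-1}\ln(e/\alpha)$, Algorithm~\ref{alg:main} satisfies
\begin{align}\label{eq:main}
\E\|x_{s(T)}-x^*\|^2\le c\Big(1+\frac{Nd^2}{m^2R^2}\Big)(\alpha T)^{-\frac{\beta-1}\beta},
\end{align}
where $c$ depends only on $\beta$.
If $\beta\le2$, the same bound holds for the action $\hat x_T$ played in round $T$.
\end{theorem}
\begin{proof}
The proof is given in Appendix~\ref{app:upper}.
\end{proof}

Assumption~\ref{as:smooth} for some $\beta>2$ implies the same assumption for $\beta=2$.
Thus, for all $\beta\ge2$, the agents can also make their actual play converge at the rate $(\alpha T)^{-1/2}$.

Theorem~\ref{thm:upper} extends to losses that are finite convex combinations of CVaRs with levels in $[\alpha,1]$, such as mean--CVaR criteria.
An agent computes one $\Delta_i$ for each level from the same payoffs and takes the same combination.
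The bounds in \eqref{eq:close} and Lemma~\ref{lem:oracle} are preserved by convex combinations, and the rest of the proof is unchanged.

We next show that these rates are optimal, even for a central planner.

\begin{theorem}\label{thm:lower}
Let $\beta>1$, $\alpha\le2/3$ and $T\ge1/\alpha$.
Consider the two-agent games with $\X_i=[-\frac14,\frac14]$, $\alpha_1=\alpha_2=\alpha$ and $J_i$ convex in $x_i$ that satisfy Assumptions~\ref{as:smooth} and~\ref{as:mono} with $m=1/8$.
There is $c_0>0$, depending only on $\beta$, such that the following holds for every randomized algorithm that chooses both actions and sees both payoffs.
\begin{itemize}
\item[(i)] If $\beta\ge3/2$ and $\tilde x$ is any estimate formed after $T$ rounds, then in some such game
\begin{align*}
\E\|\tilde x-x^*\|^2\ge c_0(\alpha T)^{-\frac{\beta-1}\beta}.
\end{align*}
\item[(ii)] In some such game, with costs quadratic in $x$,
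\begin{align*}
\frac1T\sum_{t=1}^T\E\|\hat x_t-x^*\|^2\ge c_0(\alpha T)^{-\frac12}.
\end{align*}
\end{itemize}
\end{theorem}
\begin{proof}
The proof is given in Appendix~\ref{app:lower}.
\end{proof}

Part (i) matches \eqref{eq:main} up to a factor independent of $\alpha$ and $T$.
Part (ii) explains why, for $\beta>2$, the faster rate is stated for the iterate and not for the exploratory actions.

\section{Application to Cournot Games}\label{sec:cournot}
Let $N$ firms choose production levels in bounded intervals, with costs
\begin{align*}
J_i(x,\xi_i)=x_i\sum_{j=1}^Nx_j+f_i(x_i,\xi_i).
\end{align*}
Here $f_i$ is a convex polynomial in $x_i$ of bounded degree, whose random coefficients are bounded and have an arbitrary joint law.
This covers an uncertain price intercept, uncertain production costs, and the example simulated in \cite{source}.

Kinks arise naturally in this model.
If firm $i$ has sold a quantity $k_i$ in advance, a price shock enters its cost as $-\xi_i(x_i-k_i)$.
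When this is the only random term, $\xi_i$ is not constant and $\alpha_i<1$, the loss has a kink at the fully hedged output $x_i=k_i$.
At that output the cost has no density, however regular the law of $\xi_i$ may be.

The argument of \cite[Lemma~1]{source} verifies Assumption~\ref{as:mono}.
Indeed, $C_i(x)$ is the sum of $x_i\sum_jx_j$ and a convex function of $x_i$.
The partial gradients of the first terms form the vector $(I+\one\one^\top)x$, so the game is $1$-strongly monotone.
After a change of origin and units, Assumption~\ref{as:smooth} holds for every $\beta$.
Taking $\beta=1/\varepsilon$ in Theorem~\ref{thm:upper} gives
\begin{align*}
\E\|x_{s(T)}-x^*\|^2=\mathcal{O}\big((\alpha T)^{-1+\varepsilon}\big)
\end{align*}
for any fixed $\varepsilon\in(0,1)$.
Firms that see only their own profits can thus come arbitrarily close to the parametric exponent $1$.
The exponent obtained in \cite{source} from exact sample gradients is $1/2$.

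\section{Conclusion}\label{sec:conclusion}
We showed that, for $\beta\ge3/2$, the minimax rate for learning the equilibrium of a strongly monotone CVaR game from payoffs is $(\alpha T)^{-(\beta-1)/\beta}$.
The rate is set by the smoothness of the sample costs, although the risk-averse losses may have none of that smoothness.
The result concerns the dependence on $T$ and $\alpha$.
We did not optimize the constant $c$, which is large, or the dependence on $N$, $d$, $m$ and $R$, and we do not claim optimality for $\beta<3/2$.
We also do not know whether the common random levels used for $\beta>2$ can be avoided.

\begin{appendix}

\subsection{Proof of Lemma~\ref{lem:oracle}}\label{app:oracle}
Condition on $\mathcal{F}_s$, $z$ and $u$, and fix $i$.
Expectations of quantities from a correction stage $\ell\ge1$ are also conditional on $L_s=\ell$.
Let $a_\ell$ be the left endpoint and $\mu_\ell$ the mass of the window in stage $\ell\ge0$.

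Since $n_\ell\ge2^\ell/(\alpha_ih^2)$, Lemma~\ref{lem:var} gives
\begin{align*}
\E\big(U(\nu_\ell)-\alpha_i\big)^2\le3\alpha_i^2h^22^{-\ell}.
\end{align*}
The estimate $\nu_\ell'$ has the same law as $\nu_{\ell-1}$. Consequently,
\begin{align}\label{eq:masses}
&\E U(a_\ell)\le c\alpha_i\quad(\ell\ge0),\qquad\E\mu_0^2\le c\alpha_i^2,\nonumber\\
&\E\mu_\ell^2\le c\alpha_i^2h^22^{-\ell}\quad(\ell\ge1).
\end{align}
The sweeps use fresh rounds, so Lemma~\ref{lem:sweep} applies conditionally on the window.

\emph{Bias.}
The ratio $q_1$ is used only when $\beta>2$.
Hence every ratio in use satisfies $q\le h^{1/4}$, and
\begin{align*}
q^{K+1}/\tau\le h^{8\beta-7\beta}=h^\beta.
\end{align*}
Also, $q_0^{2\beta-2}=h^{\beta-1}$ and $hq_1^{2\beta-2}=h^{\beta-1+1/\beta}\le h^{\beta-1}$.
By \eqref{eq:bias} and \eqref{eq:masses},
\begin{align*}
|\E Q_0-\E\Phi(\nu_0)|\le c\alpha_ih^{\beta-1},
\end{align*}
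and, for $\ell\ge1$,
\begin{align*}
&|\E Q_\ell-\E\Phi(\nu_\ell)+\E\Phi(\nu_{\ell-1})|\\
&\qquad\le c\alpha_i\big(2^{-\ell/2}h^{\beta-1}+h^\beta\big).
\end{align*}
Averaging over $L_s$ gives $\alpha_i\E\Delta_i=\sum_{\ell=0}^\Lambda\E Q_\ell$.
Since $\Lambda\le c\ln(e/h)$, we have $\Lambda h\le c$, and the sum telescopes to
\begin{align*}
|\alpha_i\E\Delta_i-\E\Phi(\nu_\Lambda)|\le c\alpha_ih^{\beta-1}=c\alpha_is^{-1/2}.
\end{align*}
By \eqref{eq:rank}, Lemma~\ref{lem:var} and $n_\Lambda\ge s/\alpha_i$,
\begin{align*}
|\E\Phi(\nu_\Lambda)-\Phi(\nu^*)|\le\sqrt{3\alpha_i/n_\Lambda}\le\sqrt3\,\alpha_is^{-1/2}.
\end{align*}
With Lemma~\ref{lem:grad}, we conclude that
\begin{align}\label{eq:dirbias}
|\E\Delta_i-\langle\nabla C_i^\tau(z),v\rangle|\le cs^{-1/2}.
\end{align}

\emph{Second moment.}
Stage $\ell$ averages $n_\ell$ conditionally independent sweeps.
If $q$ is its ratio, then \eqref{eq:mean}, \eqref{eq:variance} and \eqref{eq:masses} give
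\begin{align*}
\E Q_\ell^2\le c\,\E\mu_\ell^2+c\alpha_iq^{-4}/n_\ell.
\end{align*}
We have $q_0^{-4}=h^{-2}$ and $q_1^{-4}=h^{-2+2/\beta}$.
Thus $\E Q_0^2\le c\alpha_i^2$, and $\E Q_\ell^2\le c\alpha_i^22^{-\ell}h^{2/\beta}$ for $\ell\ge1$. It follows that
\begin{align}\label{eq:dirvar}
\E\Delta_i^2&\le\frac2{\alpha_i^2}\Big(\E Q_0^2+\sum_{\ell=1}^\Lambda\frac{\E Q_\ell^2}{\pi_\ell}\Big)\nonumber\\
&\le c\big(1+\Lambda^2h^{2/\beta}\big)\le c.
\end{align}

\emph{Averaging over the direction.}
The $u_j$ are independent, with mean zero and covariance $I/d$.
For every fixed $p\in\mathbb{R}^{Nd}$, therefore,
\begin{align*}
\E_u\Big[\frac dR\langle p,Ru-z\rangle u_i\Big]=p_i.
\end{align*}
Take $p=\nabla C_i^\tau(z)$.
By \eqref{eq:dirbias} and \eqref{eq:dirvar}, $g_{i,s}$ has bias at most $c(d/R)s^{-1/2}$ and second moment at most $c(d/R)^2$.
Combining the $N$ blocks proves the lemma.

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
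Let $V_s=\|x_s-x^*\|^2\le1$ and $\kappa=1+(K+1)(M+1)$. Define
\begin{align*}
W&=(\alpha T)^{\frac{\beta-1}\beta},\qquad S=\Big\lfloor\Big(\frac{\alpha T}{9\kappa}\Big)^{\frac{\beta-1}\beta}\Big\rfloor,\\
s_0&=1+\big\lceil(\ln(e/\alpha))^{\frac{\beta-1}{2\beta}}\big\rceil.
\end{align*}
The condition on $T$ gives $W\ge1$ and $s_0\le3\sqrt W$.
If $W$ is below a constant that depends only on $\beta$, the theorem follows from the bound on the diameter.
We may therefore assume that $S\ge\max\{s_0,3\}$ and $W\le cS$.

\emph{Progress per episode.}
Let $s\ge s_0$. Then $h^{4\beta}\ln(e/\alpha)\le1$, so
\begin{align*}
\tau\ln(e/\alpha)/\delta\le sh^{3\beta}\le s^{-1/2}.
\end{align*}
Lemmas~\ref{lem:mono} and~\ref{lem:oracle} give
\begin{align*}
&\langle\E[g_s\mid\mathcal{F}_s],x_s-x^*\rangle\\
&\qquad\ge mV_s-\frac{2m+\sqrt N}s-cG\sqrt{\frac{V_s}s}\\
&\qquad\ge\frac m2V_s-\frac{cmA}s.
\end{align*}
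The last step uses Young's inequality and $\sqrt N\le G\le mA$.
The projection does not increase the distance to $x^*$.
Expanding the square with $\eta_s=2/(ms)$, and using Lemma~\ref{lem:oracle} again, we get
\begin{align}\label{eq:rec}
\E[V_{s+1}\mid\mathcal{F}_s]\le\Big(1-\frac2s\Big)V_s+\frac{cA}{s^2}.
\end{align}
Multiply by $s(s-1)$, take expectations and sum over $s_0\le s<S$.
This gives $(S-1)(S-2)\E V_S\le s_0^2+cAS$.
Since $s_0^2\le9W\le cS$,
\begin{align}\label{eq:VS}
\E V_S\le cA/S.
\end{align}

\emph{Number of rounds.}
Episode $s$ lasts $\kappa n_0$ rounds, plus $\kappa n_\ell$ rounds if $L_s=\ell\ge1$.
Its expected length is at most $2\kappa n_0\le4\kappa s^{1/(\beta-1)}/\alpha$.
The first $S$ episodes thus have expected total length at most
\begin{align*}
\bar T:=4\kappa S^{\beta/(\beta-1)}/\alpha<T/2.
\end{align*}
Write $\sigma=s(T)$.
If $\beta\le2$, the lengths are deterministic and $\sigma>S$.
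If $\beta>2$, then $n_\Lambda\le4s/\alpha$, so the first $S$ lengths are independent variables in $[0,B]$ with $B=8\kappa S/\alpha$.
By the multiplicative Chernoff bound, their sum exceeds $2\bar T$ with probability at most $e^{-\bar T/(3B)}$. Hence
\begin{align}\label{eq:late}
\Prob\{\sigma<S\}\le\exp\big(-S^{1/(\beta-1)}/6\big)\le c/S.
\end{align}

\emph{The last iterate.}
We have $\sigma\le T$.
The event $\{\sigma\ge s\}$ depends only on the lengths of the first $s-1$ episodes, so it belongs to $\mathcal{F}_s$.
By \eqref{eq:rec} and \eqref{eq:VS},
\begin{align*}
&\E[V_{\sigma+1}\one\{\sigma\ge S\}]\\
&\quad\le\E V_S+\sum_{s=S}^T\E\big[(V_{s+1}-V_s)\one\{\sigma\ge s\}\big]\le\frac{cA}S.
\end{align*}
In addition,
\begin{align*}
&\E\big[\|x_{\sigma+1}-x_\sigma\|^2\one\{\sigma\ge S\}\big]\\
&\quad\le\sum_{s\ge S}\eta_s^2\,\E\|g_s\|^2\le\frac{cA}S.
\end{align*}
Since $V_\sigma\le2V_{\sigma+1}+2\|x_{\sigma+1}-x_\sigma\|^2$, these bounds and \eqref{eq:late} give $\E V_\sigma\le cA/S\le cA/W$. This is \eqref{eq:main}.

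Finally, let $\beta\le2$. Then there are no corrections and $h\le s^{-1/2}$.
Every action of episode $s$ is within $\delta+q_0^2\le2s^{-1/2}$ of $x_s$.
Thus $\|\hat x_T-x_\sigma\|^2\le4/S$, which proves the second assertion.

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
We use Le Cam's two-point method \cite{tsybakov}. Part (ii) adapts the argument of \cite{shamir} for quadratic costs.

\emph{A family of games.}
Write $y=x_1-x_2\in[-\frac12,\frac12]$.
For $\gamma\in(0,1]$, let $H(y)=\sqrt{\gamma^2+y^2}$.
Draw a variable with density $H''/2$ on $\mathbb{R}$ and clip it to $[-\frac12,\frac12]$ to obtain $Z$.
For $|y|<\frac12$, the derivative of $\E|y-Z|$ is $2\Prob\{Z<y\}-1=H'(y)$.
So $\E|y-Z|-H(y)$ is constant on $[-\frac12,\frac12]$.

Let $\theta_1,\theta_2:\X\to[-\frac12,\frac12]$ satisfy the bounds in Assumption~\ref{as:smooth}, with $\theta_i$ convex in $x_i$.
Each round has one of three types, common to both agents, with probabilities $\alpha/2$, $\alpha$ and $1-3\alpha/2$.
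The cost is $J_i=x_i^2/8+B_i/4$, where
\begin{align*}
B_i=\begin{cases}
1+\omega_i+\theta_i(x)\,\omega_i(1-\omega_i),&\text{type 1},\\
\varsigma\,(y-Z),&\text{type 2},\\
-1,&\text{type 3}.
\end{cases}
\end{align*}
Here $\omega_1,\omega_2$ are uniform on $[0,1]$, $\varsigma$ is a fair sign, and these variables, $Z$ and the type are independent.
These costs are convex in $x_i$ and satisfy Assumption~\ref{as:smooth}.

The values of $B_i$ lie in $[1,2]$ for type 1 and in $[-1,1]$ for type 2.
The upper $\alpha$-tail therefore consists of all of type 1 and the upper half of the symmetric law of type 2.
Since $\E[\omega_i(1-\omega_i)]=1/6$, we have
\begin{align}\label{eq:hard}
C_i(x)=\frac{x_i^2}8+\frac{H(y)}8+\frac{\theta_i(x)}{48}+\text{constant}.
\end{align}

\emph{Information.}
For $|\theta|\le\frac12$, the variable $\omega+\theta\omega(1-\omega)$ has density
\begin{align*}
p_\theta(r)=\big((1+\theta)^2-4\theta r\big)^{-1/2},\qquad0\le r\le1.
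\end{align*}
This density lies in $[\frac23,2]$, and $|\partial_\theta p_\theta|=|1+\theta-2r|\,p_\theta^3\le12$.
Bounding the Kullback--Leibler divergence by the $\chi^2$-divergence gives $\mathrm{KL}(p_\theta\|p_{\theta'})\le216(\theta-\theta')^2$.

Consider two games with the same $\gamma$, functions $\theta_i^+$ and $\theta_i^-$, and equilibria $x^+$ and $x^-$.
Reveal the type of each round to the algorithm, which can only help it.
Only type 1 distinguishes the games. By the chain rule, the divergence between the two laws of the history satisfies
\begin{align}\label{eq:KL}
\mathrm{KL}\le108\,\alpha\sum_{t=1}^T\sum_{i=1}^2\E_+\big(\theta_i^+(\hat x_t)-\theta_i^-(\hat x_t)\big)^2.
\end{align}
If $\mathrm{KL}\le\frac12$, then Pinsker's inequality bounds the total variation distance by $\frac12$.
Every point $\tilde x$ satisfies $\|\tilde x-x^+\|^2+\|\tilde x-x^-\|^2\ge\frac12\|x^+-x^-\|^2$.
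Integrating against the minimum of the two laws, we obtain for every estimate
\begin{align}\label{eq:lecam}
\E_+\|\tilde x-x^+\|^2+\E_-\|\tilde x-x^-\|^2\ge\frac{\|x^+-x^-\|^2}4.
\end{align}

\emph{Part (i).}
Let $\gamma=(\alpha T)^{-1/(2\beta)}$ and $\rho=\rho_0\gamma^{\beta-1}$, where $\rho_0\in(0,1]$ is a small constant that depends only on $\beta$. Take
\begin{align*}
\theta_1^\pm(x)=\rho H(y\pm\gamma),\qquad\theta_2^\pm(x)=\rho H(y\mp\gamma).
\end{align*}
These functions are convex and bounded by $2\rho_0$.
For $1\le j\le\beta_0+1$, their derivatives of order $j$ are bounded by $c\rho_0\gamma^{\beta-j}$.
Over a distance $r$, the derivative of order $\beta_0$ therefore changes by at most
\begin{align*}
c\rho_0\gamma^{\beta-\beta_0}\min\{1,r/\gamma\}\le c\rho_0r^{\beta-\beta_0}.
\end{align*}
So they are admissible when $\rho_0$ is small.

We next check Assumption~\ref{as:mono}. Convexity in $x_i$ is clear from \eqref{eq:hard}.
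Let $v\in\mathbb{R}^2$ and $\bar v=v_1-v_2$.
The quadratic form of the Jacobian of $(\nabla_1C_1,\nabla_2C_2)$ at $v$ equals
\begin{align*}
&\frac{\|v\|^2}4+\frac{H''(y)\bar v^2}8\\
&\quad+\frac{\rho\bar v}{48}\big(H''(y\pm\gamma)v_1-H''(y\mp\gamma)v_2\big).
\end{align*}
We have $H''(y)=\gamma^2(\gamma^2+y^2)^{-3/2}\le1/\gamma$.
Since $\gamma^2+y^2\le3(\gamma^2+(y\pm\gamma)^2)$, we also have $H''(y\pm\gamma)\le6H''(y)$.
The last term is thus at most
\begin{align*}
\frac\rho4H''(y)|\bar v|\,\|v\|\le\frac{H''(y)\bar v^2}8+\frac{\rho^2\|v\|^2}{8\gamma}
\end{align*}
in absolute value.
Because $\beta\ge3/2$, we have $\rho^2/\gamma=\rho_0^2\gamma^{2\beta-3}\le1$.
The quadratic form is then at least $\|v\|^2/8$, and both games are $\frac18$-strongly monotone.

Since $H'(0)=0$ and $H'(\pm\gamma)=\pm1/\sqrt2$, both partial gradients vanish at
\begin{align*}
x^\pm=\mp\frac\rho{12\sqrt2}\,(1,1).
\end{align*}
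These points are the equilibria, and $\|x^+-x^-\|=\rho/6$.
As $H$ is $1$-Lipschitz, $|\theta_i^+-\theta_i^-|\le2\rho\gamma$.
By \eqref{eq:KL},
\begin{align*}
\mathrm{KL}\le864\,\alpha T\rho_0^2\gamma^{2\beta}=864\rho_0^2\le\tfrac12
\end{align*}
for small $\rho_0$.
Now \eqref{eq:lecam} and $\rho^2=\rho_0^2(\alpha T)^{-(\beta-1)/\beta}$ prove (i).

\emph{Part (ii).}
Let $\gamma=1$, $\rho=\rho_0(\alpha T)^{-1/4}$ and $\theta_i^\pm(x)=\pm\rho x_i$.
The costs $J_i$ are now quadratic in $x$.
By \eqref{eq:hard}, both games are $\frac14$-strongly monotone, with equilibria $x^\pm=\mp\frac\rho{12}(1,1)$.

If $\sum_t\E_+\|\hat x_t-x^+\|^2\ge T\rho^2$, then (ii) holds in the first game.
Otherwise $\sum_t\E_+\|\hat x_t\|^2\le3T\rho^2$, and \eqref{eq:KL} gives
\begin{align*}
\mathrm{KL}\le1296\,\alpha T\rho^4=1296\rho_0^4\le\tfrac12
\end{align*}
for small $\rho_0$.
Apply \eqref{eq:lecam} with $\tilde x=\hat x_t$ and average over $t$.
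Since $\|x^+-x^-\|^2=\rho^2/18$, the average error in one of the two games is at least $\rho^2/144$. This proves (ii).

\end{appendix}

\end{document}
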